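\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}

\title{Tensorized quantum reverse hypercontractivity for exponents of equal sign: a short proof by swapping subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the reverse hypercontractivity inequality of Beigi, Datta and Rouz\'e for tensor products of generalized depolarizing semigroups. It covers arbitrary faithful states in finite dimension and all exponents $p\le q<1$ of equal sign, with the original time bound. The idea is that the contribution of one site to the derivative of the norm is a R\'enyi-type trace of two states that differ by a swap. Beyond calculus, we only need that relative entropy decreases under partial trace. The original statement also allows $p<0<q$, which Wu recently observed to be incorrect. We show that it fails for every such pair, so the sign condition cannot be removed. Finally, the same calculus gives a short proof of the quantum Stroock-Varopoulos inequality for strongly reversible generators.
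\end{abstract}

%**********************************************************
\section{Introduction}

Let $\pi$ be a probability distribution, and let $T_tf=\e^{-t}f+(1-\e^{-t})\mathbb E_\pi f$ be the semigroup that resamples from $\pi$ at unit rate. Mossel, Oleszkiewicz and Sen~\cite{MOS} showed that positive functions on the $n$-fold product space satisfy
\[
\|T_t^{\otimes n}f\|_p\ge\|f\|_q,\qquad p\le q<1,\quad t\ge\log\frac{1-p}{1-q}.
\]
This is a \emph{reverse hypercontractivity inequality}. The required time depends neither on $\pi$ nor on $n$, which is what makes the inequality useful for converse bounds in information theory~\cite{LHV}.

\paragraph{The quantum inequality:}
Quantum reverse hypercontractivity was first studied by Cubitt, Kastoryano, Montanaro and Temme~\cite{CKMT}, with the maximally mixed state as the reference state. Beigi, Datta and Rouz\'e~\cite{BDR} treated general reference states, using the weighted ``norms''
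\[
\|X\|_{p,\sigma}:=\Big(\tr\big[(\sigma^{\frac1{2p}}X\sigma^{\frac1{2p}})^p\big]\Big)^{\frac1p},\qquad X>0,\quad p\ne0 .
\]
Their tensorized inequality~\cite[Corollary 20]{BDR} is the subject of this paper.

\begin{theorem}\label{thm:main}
Let $\sigma_1,\dots,\sigma_n$ be positive definite density matrices on finite-dimensional Hilbert spaces. Put $\sigma=\sigma_1\otimes\dots\otimes\sigma_n$ and
\[
\Phi_t^{(n)}=\Phi_{t,1}\otimes\dots\otimes\Phi_{t,n},\qquad
\Phi_{t,i}(X)=\e^{-t}X+(1-\e^{-t})\tr(\sigma_iX)\II .
\]
Suppose that $0<p\le q<1$ or $p\le q<0$, and that $t\ge\log\frac{1-p}{1-q}$. Then
\begin{equation}\label{eq:main}
\big\|\Phi^{(n)}_t(X)\big\|_{p,\sigma}\ge\|X\|_{q,\sigma},\qquad\forall X>0 .
\end{equation}
\end{theorem}

The statement in~\cite{BDR} has no condition on the signs of $p$ and $q$. We leave out the case $p<0<q$ because \eqref{eq:main} is false there. Wu~\cite[Remark 5.4]{Wu1} observed this with a qubit example at $(p,q)=(-1,1/2)$.

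\subsection{Our results}

Our main contribution is a short proof of Theorem~\ref{thm:main}, which ends with Section~\ref{sec:proof}. Let us describe the idea. Write $a=1/p$, and let $\rho$ be the state proportional to $(\sigma^{a/2}X\sigma^{a/2})^{p}$. Single out a site $A$, call the other sites $B$, and add a copy $A'$ of $A$. The noise at $A$ then contributes exactly $\tr[\xi^a\eta^{1-a}]-1$ to the logarithmic derivative of the norm, where
\[
\xi=\rho_{AB}\otimes\sigma_{A'},\qquad \eta=\sigma_A\otimes\rho_{A'B}.
\]
Swapping $A$ and $A'$ exchanges these two states. This symmetry forces the contribution to be at least $a(a-1)D(\xi\|\eta)$. After a partial trace, the relative entropies of the $n$ sites telescope to $D(\rho\|\sigma)$, which is what is needed to pay for the change of exponent.

Next, Proposition~\ref{prop:zero} settles the remaining exponents. Inequality~\eqref{eq:main} extends to the one-sided limits at zero, and it holds across zero if $X$ commutes with $\sigma$. However, for every $p<0<q<1$ and every $t\ge0$ it fails for some qubit state. Thus our proof covers all exponents for which the statement of~\cite{BDR} is true.

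Finally, in Section~\ref{sec:SV} we reuse our calculus lemma to prove the general quantum Stroock-Varopoulos inequality of~\cite{BDR}. This is not needed for Theorem~\ref{thm:main}.

The strong converses of~\cite{BDR} are derived there from the case of opposite signs. In the appendix we check, by a standard method, that their hypothesis testing bound is nevertheless valid. We do not address their classical-quantum coding bound or their tensorization results for $2$-log-Sobolev constants.

\subsection{Comparison with earlier proofs}

The only earlier proof of Theorem~\ref{thm:main} that we know for general $\sigma_i$ is that of~\cite{BDR}. It first reduces the theorem to a family of $p$-log-Sobolev inequalities. It then reduces these to $p=1$ by the quantum Stroock-Varopoulos inequality, and finally treats $p=1$ by an entropy computation. The middle step is the hardest, and is proved there in two ways. The first constructs Kraus operators that are eigenvectors of the modular operator, and then analyses a Taylor series. The second, following Bardet~\cite{Bardet}, uses the structure theorem for generators with detailed balance~\cite{CM} and a non-commutative chain rule. More recent works~\cite{Wu2,Wang} study weaker symmetry assumptions, and refer to~\cite{BDR} for this comparison at exponents below one.

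In our proof the swap identity~\eqref{eq:swap} replaces this machinery. It needs no modular operator, Kraus decomposition or theory of detailed balance. It also expresses the entropy production at a site as a single relative entropy, so the last step becomes one partial trace.

Several ingredients are not ours. Differentiating the norm along a moving exponent is Gross's method~\cite{Gross}, in the non-commutative form of~\cite{OZ}. The trace function~\eqref{eq:Q}, and the use of its symmetry and even derivatives, appear in~\cite{KT,BDR}. The telescoping step is the chain rule argument of~\cite[Theorem 19]{BDR}; see also~\cite{CLP}. Exchanging a coordinate with an independent copy is a familiar classical device~\cite{BLM}. What we add is the swap identity, which we have not found in this literature, and the short route to the theorem that it gives.

%**********************************************************
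\section{Notations}

All Hilbert spaces are finite-dimensional and logarithms are natural. A state is \emph{faithful} if it is positive definite. We write $\II$ for the identity operator and $\cI$ for the identity superoperator, and we omit tensor factors of $\II$ in products.

\subsection{Relative entropy and weights}

The relative entropy of two faithful states is $D(\rho\|\sigma)=\tr[\rho(\log\rho-\log\sigma)]\ge0$. The one substantial result that we quote for Theorem~\ref{thm:main}, which the proof in~\cite{BDR} also uses, is its monotonicity under partial trace~\cite{LR,Lindblad}:
\begin{equation}\label{eq:DPI}
D(\xi_{CC'}\|\eta_{CC'})\ge D(\xi_C\|\eta_C).
\end{equation}

Fix a faithful state $\sigma$. For real $a$ let $\Gamma^a(X):=\sigma^{a/2}X\sigma^{a/2}$. Given a faithful state $\rho$ and a superoperator $\Psi$, put
\begin{equation}\label{eq:Q}
Q_a(\Psi):=\tr\big[\rho^{1-a}\;\Gamma^a\circ\Psi\circ\Gamma^{-a}(\rho^a)\big].
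\end{equation}
The state $\rho$ will be clear from the context. Note that $Q_a$ is linear in $\Psi$ and that $Q_a(\cI)=1$.

\subsection{The derivative of the norm}

Let $\Phi_s=\e^{-s\cL}$ be a quantum Markov semigroup, that is, a semigroup of unital completely positive maps. Such maps preserve positive definiteness. The following computation is standard.

\begin{lemma}\label{lem:derivative}
Let $X>0$ and $p(s)=1+(q-1)\e^{cs}$, with $q$ and $c$ real. On an interval where $p(s)\neq0$, put $a=1/p(s)$ and $N=\|\Phi_s(X)\|_{p(s),\sigma}$, and define the faithful state $\rho=\rho(s)$ by
\begin{equation}\label{eq:rho}
N\rho^a=\Gamma^a\big(\Phi_s(X)\big).
\end{equation}
Then, with primes denoting derivatives in $s$,
\[
\frac{N'}{N}=-Q_a(\cL)-c\,a(a-1)\,D(\rho\|\sigma).
\]
\end{lemma}

\begin{proof}
The definition of $N$ gives $\tr\rho=1$, so $\tr\rho'=0$. Differentiate~\eqref{eq:rho}, multiply by $\rho^{1-a}/N$ and take the trace. Recall that $\tr[K\,\frac{\dd}{\dd s}f(\rho)]=\tr[K\,\frac{\dd f}{\dd x}(\rho)\,\rho']$ whenever $f$ is smooth and $K$ commutes with $\rho$. We obtain
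\[
\frac{N'}N+a'\tr[\rho\log\rho]+a\tr\rho'=a'\tr[\rho\log\sigma]-Q_a(\cL).
\]
It remains to substitute $a'=-c(p-1)/p^2=c\,a(a-1)$.
\end{proof}

%**********************************************************
\section{The swap inequality}

We need one fact about functions of a real variable.

\begin{lemma}\label{lem:calculus}
Let $g:\mathbb R\to\mathbb R$ be smooth, with $g(0)=1$, $g(a)=g(1-a)$ and $g''$ convex. Then
\[
G(a):=\frac{g(a)-1}{a(a-1)},\qquad G(0)=G(1):=g'(1),
\]
is a non-decreasing function of $|a-\frac12|$.
\end{lemma}

\begin{proof}
For $a\ne0,1$, direct integration and $g(0)=g(1)=1$ give the Hermite--Genocchi formula
\[
\int_0^1\!\!\int_0^{1-u}g''(u+va)\,\dd v\,\dd u
=\frac1a\int_0^1\big[g'\big(a+u(1-a)\big)-g'(u)\big]\dd u=G(a).
\]
By continuity the double integral equals $G(a)$ for all $a$. Hence $G$ is convex. It is also symmetric about $1/2$, and the claim follows.
\end{proof}

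The next lemma is the main step of the proof.

\begin{lemma}[Swap inequality]\label{lem:swap}
Let $\sigma=\sigma_A\otimes\sigma_B$ and $\rho=\rho_{AB}$ be faithful states, and let $E(X)=\II_A\otimes\tr_A(\sigma_AX)$. With $A'$ a copy of $A$, define two states on $AA'B$ by
\[
\xi=\rho_{AB}\otimes\sigma_{A'},\qquad\eta=\sigma_A\otimes\rho_{A'B}.
\]
Then for all real $a\notin(0,1)$,
\[
Q_a(E)-1\ge a(a-1)\,D(\xi\|\eta).
\]
\end{lemma}

\begin{proof}
The powers of $\sigma_B$ pass through $E$ and cancel. By cyclicity of the partial trace on the traced system,
\[
\Gamma^a\circ E\circ\Gamma^{-a}(\rho^a)=\sigma_A^a\otimes\tr_{A'}\big(\sigma_{A'}^{1-a}\rho_{A'B}^a\big).
\]
Multiplying by $\rho_{AB}^{1-a}$ and taking the trace gives
\begin{equation}\label{eq:swap}
g(a):=Q_a(E)=\tr\big[(\rho_{AB}^{1-a}\otimes\sigma_{A'}^{1-a})(\sigma_A^a\otimes\rho_{A'B}^a)\big]=\tr\big[\xi^{1-a}\eta^a\big].
\end{equation}
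The unitary that swaps $A$ and $A'$ exchanges $\xi$ and $\eta$. Therefore $g(a)=\tr[\xi^a\eta^{1-a}]=g(1-a)$, and so $g(0)=1$ and $g'(1)=D(\xi\|\eta)$. In terms of the spectral decompositions $\xi=\sum_jx_jP_j$ and $\eta=\sum_ky_k\widetilde P_k$,
\[
g(a)=\sum_{j,k}\tr(P_j\widetilde P_k)\,x_j^a\,y_k^{1-a}.
\]
This is a non-negative combination of exponentials in $a$, so $g''$ is convex. Lemma~\ref{lem:calculus} now gives $G(a)\ge G(1)=D(\xi\|\eta)$ for $a\notin(0,1)$. Multiply by $a(a-1)\ge0$.
\end{proof}

%**********************************************************
\section{Tensorization}

We return to the setting of Theorem~\ref{thm:main}. Call the sites $A_1,\dots,A_n$ and let $E_i(X)=\II_{A_i}\otimes\tr_{A_i}(\sigma_iX)$. These maps are commuting projections, so
\[
\Phi_t^{(n)}=\e^{-t\cK_n},\qquad\cK_n:=\sum_{i=1}^n(\cI-E_i).
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

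Let $\rho$ be a faithful state. Write $\rho_{[i]}$ for its marginal on $A_1\cdots A_i$, and put $d_i=D(\rho_{[i]}\|\sigma_1\otimes\dots\otimes\sigma_i)$ and $d_0=0$. Let $\xi_i,\eta_i$ be the states of Lemma~\ref{lem:swap} for $A=A_i$. Tracing out $A'$ and $A_{i+1},\dots,A_n$, we get from~\eqref{eq:DPI}
\[
D(\xi_i\|\eta_i)\ge D\big(\rho_{[i]}\,\big\|\,\rho_{[i-1]}\otimes\sigma_i\big)=d_i-d_{i-1}.
\]
The right-hand sides add up to $d_n=D(\rho\|\sigma)$. Hence, by Lemma~\ref{lem:swap},
\begin{equation}\label{eq:sum}
-Q_a(\cK_n)=\sum_{i=1}^n\big(Q_a(E_i)-1\big)\ge a(a-1)\,D(\rho\|\sigma),\qquad a\notin(0,1).
\end{equation}

If $t=0$ then $p=q$ and there is nothing to prove. Otherwise let $c=\frac1t\log\frac{1-p}{1-q}\in[0,1]$. As $s$ runs over $[0,t]$, the exponent $p(s)=1+(q-1)\e^{cs}$ moves monotonically from $q$ to $p$. It stays below $1$ and avoids $0$, so $a=1/p(s)\notin[0,1]$. Lemma~\ref{lem:derivative} and~\eqref{eq:sum} give
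\[
\frac{N'}N\ge(1-c)\,a(a-1)\,D(\rho\|\sigma)\ge0 .
\]
Thus $N(t)\ge N(0)$, which is~\eqref{eq:main}. \qed

\subsection{The exponent zero}

Lemma~\ref{lem:derivative} with $\cL=0$ shows that $p\mapsto\|X\|_{p,\sigma}$ is non-decreasing on $(-\infty,0)$ and on $(0,1)$. Its values lie between the smallest and largest eigenvalues of $X$. It therefore has one-sided limits at zero, which we denote by $\|X\|_{0^-,\sigma}$ and $\|X\|_{0^+,\sigma}$.

\begin{prop}\label{prop:zero}
\begin{enumerate}
\item[{\rm(i)}] Theorem~\ref{thm:main} extends to $0^+\le p\le q<1$ and to $p\le q\le0^-$.
\item[{\rm(ii)}] If $X>0$ commutes with $\sigma$, then~\eqref{eq:main} holds for all $p\le q<1$ and $t\ge\log\frac{1-p}{1-q}$. This covers every $X>0$ when the $\sigma_i$ are maximally mixed.
\item[{\rm(iii)}] For all $p<0<q<1$ and $t\ge0$, there are a faithful qubit state $\sigma$ and $X>0$ for which~\eqref{eq:main} fails with $n=1$.
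\end{enumerate}
\end{prop}

\begin{proof}
(i) The condition on $t$ at $p=0$ implies the condition at each $p\in(0,q]$. Likewise, the condition at $q=0$ implies the condition at each $q\in[p,0)$. So we may pass to the limit in~\eqref{eq:main} with $t$ fixed. If both exponents are $0^+$, or both are $0^-$, take the limit along $p=q$.

\medskip\noindent
(ii) Since $E_i(\sigma X\sigma^{-1})=\sigma E_i(X)\sigma^{-1}$, each $Y=\Phi^{(n)}_s(X)$ commutes with $\sigma$. Then $\|Y\|_{r,\sigma}=(\tr\sigma Y^r)^{1/r}$, and both limits at $r=0$ equal $\exp\tr(\sigma\log Y)$. Only $p<0<q$ remains to be treated. With $s=-\log(1-q)$ we have $t-s\ge\log(1-p)$, so two applications of (i) give
\[
\big\|\Phi^{(n)}_t(X)\big\|_{p,\sigma}\ge\big\|\Phi^{(n)}_s(X)\big\|_{0^-,\sigma}=\big\|\Phi^{(n)}_s(X)\big\|_{0^+,\sigma}\ge\|X\|_{q,\sigma}.
\]

\noindent
(iii) We use the matrices of Wu's example~\cite[Remark 5.4]{Wu1} and let the state become pure. Take
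\[
\sigma=\begin{pmatrix}1-\varepsilon&0\\0&\varepsilon\end{pmatrix},\qquad
X=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad
Y=\Phi^{(1)}_t(X)=\begin{pmatrix}1&\e^{-t}/2\\\e^{-t}/2&1\end{pmatrix}.
\]
For fixed $r>0$ and $Z>0$ we have $\|Z\|_{r,\sigma}\to Z_{11}$ as $\varepsilon\to0$. Hence $\|X\|_{q,\sigma}\to1$, whereas
\[
\|Y\|_{p,\sigma}=\|Y^{-1}\|_{-p,\sigma}^{-1}\longrightarrow\frac1{(Y^{-1})_{11}}=1-\frac{\e^{-2t}}4<1 .\qedhere
\]
\end{proof}

\begin{remark}
Comparing (iii) with the proof of (ii) shows that the two limits at zero differ in general. This is why the derivative of the norm cannot be integrated through $p=0$, as is done in the proof of~\cite[Theorem 11]{BDR}.
\end{remark}

%**********************************************************
\section{Application: log-Sobolev and Stroock-Varopoulos inequalities}\label{sec:SV}

Let $\sigma$ be a faithful state. The generator $\cL$ of a quantum Markov semigroup is \emph{strongly $\sigma$-reversible} if it is self-adjoint for the inner product $\tr(\sigma X^\dagger Y)$. An example is $\cK_n$.

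With $a=1/p$, every $X>0$ is a positive multiple of $\Gamma^{-a}(\rho^a)$ for some faithful state $\rho$. In the normalization of~\cite{BDR}, the $p$-entropy of $\Gamma^{-a}(\rho^a)$ is $D(\rho\|\sigma)$, and its $p$-Dirichlet form is
\[
\cE_p[\rho]:=\frac{-Q_a(\cL)}{4a(a-1)},
\]
understood as a limit at $p=1$. The $p$-log-Sobolev constant is therefore $\alpha_p(\cL)=\inf_{\rho\ne\sigma}\cE_p[\rho]/D(\rho\|\sigma)$. Dividing~\eqref{eq:sum} by $4a(a-1)$, and letting $a\downarrow1$ for the endpoint, we obtain the following. Its case $p=1$ is~\cite[Theorem 19]{BDR}.

\begin{corollary}
For faithful $\sigma_1,\dots,\sigma_n$ and every non-zero $p\le1$, we have $\alpha_p(\cK_n)\ge1/4$.
\end{corollary}

For a general strongly reversible generator the swap identity is not available. However, the convexity needed in Lemma~\ref{lem:calculus} follows from a sum of squares, for which arbitrary Kraus operators suffice. This gives~\cite[Theorem 14]{BDR}, which in our notation reads as follows.

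\begin{theorem}[Quantum Stroock-Varopoulos inequality]\label{thm:SV}
Let $\cL$ be strongly $\sigma$-reversible and let $\rho$ be a faithful state. Then $\cE_p[\rho]$ is a non-decreasing function of $|\frac1p-\frac12|$. In particular, $\cE_p[\rho]\ge\cE_q[\rho]$ for $0<p\le q\le2$.
\end{theorem}

\begin{proof}
Fix $t>0$, and let $\Phi=\e^{-t\cL}$ with Hilbert--Schmidt adjoint $\Phi^*$. We start with a well-known consequence of strong reversibility~\cite{CM}. The identity $\tr[\sigma\Phi(X)Y]=\tr[\sigma X\Phi(Y)]$, valid for all $X,Y$, gives
\[
\sigma\Phi(\sigma^{-1}Z)=\Phi^*(Z)=\Phi(Z\sigma^{-1})\sigma .
\]
So $\Phi$ commutes with $Z\mapsto\sigma Z\sigma^{-1}$, and hence with the real powers of this map. It follows that for real $a,b$,
\begin{equation}\label{eq:covariance}
\sigma^a\Phi(\sigma^{-a}Z\sigma^{-b})\sigma^b=\Gamma^{a+b}\circ\Phi\circ\Gamma^{-(a+b)}(Z).
\end{equation}
In particular $\Phi^*=\Gamma^1\circ\Phi\circ\Gamma^{-1}$. The function $g(a)=Q_a(\Phi)$ therefore satisfies $g(0)=\tr[\rho\,\Phi(\II)]=1$ and
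\[
g(a)=\tr\big[\rho^a\;\Gamma^{-a}\circ\Phi^*\circ\Gamma^a(\rho^{1-a})\big]=g(1-a).
\]

Now take any Kraus representation $\Phi(Z)=\sum_kR_kZR_k^\dagger$, and put $V_k(a)=\rho^{\frac12-a}\sigma^aR_k\sigma^{-a}\rho^a$. By~\eqref{eq:covariance},
\[
g(a+b)=\sum_k\tr\big[V_k(a)V_k(b)^\dagger\big].
\]
Differentiating twice in each variable and setting $b=a$ gives
\[
g^{(4)}(2a)=\sum_k\tr\big[V_k''(a)V_k''(a)^\dagger\big]\ge0 .
\]
By Lemma~\ref{lem:calculus}, $(Q_a(\e^{-t\cL})-1)/(a(a-1))$ is non-decreasing in $|a-\frac12|$. Dividing by $4t$ and letting $t\to0$ proves the claim for $p\neq1$. The case $p=1$ follows by continuity.
\end{proof}

\begin{corollary}
Let $\cL$ be strongly $\sigma$-reversible, $\Phi_t=\e^{-t\cL}$ with $t>0$, and $X>0$.
\begin{enumerate}
\item[{\rm(i)}] If $p\le q<1$, $pq>0$ and $4\alpha_1(\cL)\,t\ge\log\frac{p-1}{q-1}$, then $\|\Phi_t(X)\|_{p,\sigma}\ge\|X\|_{q,\sigma}$.
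\item[{\rm(ii)}] If $1<q\le p<\infty$ and $4\alpha_2(\cL)\,t\ge\log\frac{p-1}{q-1}$, then $\|\Phi_t(X)\|_{p,\sigma}\le\|X\|_{q,\sigma}$.
\end{enumerate}
\end{corollary}

\begin{proof}
With $c=\frac1t\log\frac{p-1}{q-1}$, Lemma~\ref{lem:derivative} reads
\[
N'/N=a(a-1)\big(4\cE_{1/a}[\rho]-cD(\rho\|\sigma)\big).
\]
Theorem~\ref{thm:SV} gives $\cE_{1/a}[\rho]\ge\cE_1[\rho]$ in case (i) and $\cE_{1/a}[\rho]\ge\cE_2[\rho]$ in case (ii). So the last factor is non-negative in both cases. Finally, $a(a-1)$ is positive in (i) and negative in (ii).
\end{proof}

%**********************************************************
\appendix
\section{The converse bound for hypothesis testing}

The following bound is stated in~\cite[Section 5.1]{BDR}. We prove it by the R\'enyi divergence method of Ogawa and Nagaoka~\cite{ON}, without reverse hypercontractivity. We use Petz's theorem~\cite{Petz} that, for $1\le a\le2$, the quantity $\tr[\rho^a\sigma^{1-a}]$ does not increase when the same channel is applied to both states.

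\begin{prop}
Let $\rho,\sigma$ be faithful states and $\gamma=\|\sigma^{-1/2}\rho\sigma^{-1/2}\|_\infty$. Let $0\le T\le\II$ be a non-zero test on $n$ copies, and put $L=-\log\tr(\rho^{\otimes n}T)$. Then
\[
\log\tr(\sigma^{\otimes n}T)\ge-nD(\rho\|\sigma)-2\sqrt{n\gamma L}-L .
\]
\end{prop}

\begin{proof}
Write $\beta=\tr(\sigma^{\otimes n}T)$ and $D=D(\rho\|\sigma)$. If $L=0$, then $T=\II$ and the bound is trivial. If $L\ge n\gamma$, then $\rho\le\gamma\sigma$ gives $\log\beta\ge-L-n\log\gamma\ge-L-\sqrt{n\gamma L}$. We may thus assume that $s:=\sqrt{L/(n\gamma)}\in(0,1)$.

The function $g(a)=\tr[\rho^a\sigma^{1-a}]$ is a non-negative combination of exponentials, with $g(0)=g(1)=1$, $g'(1)=D$ and $g(2)\le\gamma$. Convexity gives $g(1-s)\ge1-sD$. Together with $\cosh(sx)-1\le s^2(\cosh x-1)$, this yields
\[
g(1+s)-1-sD\le g(1+s)+g(1-s)-2\le s^2\big(g(2)+g(0)-2\big)\le s^2\gamma .
\]
Applying Petz's theorem to the measurement $\{T,\II-T\}$, we get
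\[
\e^{-(1+s)L}\beta^{-s}\le g(1+s)^n\le\e^{n(sD+s^2\gamma)}.
\]
Hence $\log\beta\ge-nD-ns\gamma-L/s-L$, which is the claim.
\end{proof}

%**********************************************************
\end{document}
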